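\documentclass[11pt]{article}
\usepackage[text={16cm,24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Pb}{\Pi_{\mathrm{both}}}
\newcommand{\Pc}{\Pi_{\mathrm{col}}}
\newcommand{\Pw}{\Pi_{\mathrm{row}}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Singular spectrum analysis with projection on arbitrary subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singular spectrum analysis with projection begins by projecting the columns and
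rows of the $L\times K$ trajectory matrix on subspaces of dimensions $p$ and $q$.
Golyandina and Shlemov found the series that this step preserves when both
subspaces are defined by linear recurrence relations. Here the subspaces are
arbitrary. For $L,K\ge p+q+2$, we obtain the sharp bound on the dimension of the
space of preserved series, and the sharp threshold for this dimension above which
all of them obey one recurrence of order at most $p+q$. In particular, such a
recurrence exists for every choice of the subspaces if and only if $K>2p+q$ or
$L>p+2q$. The method also gives a sharp criterion for a linear space of Hankel
matrices of bounded rank to have a common recurrence, and a Freiman $3k-4$ theorem
for products of two different spaces of polynomials.
\end{abstract}

\section{Introduction}

Singular spectrum analysis (SSA) splits a time series into components, such as a
trend and oscillations, by decomposing a Hankel matrix built from the series;
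see \cite{GNZ}. Its basic version uses no model. When something is known about
a component, one can first project the columns and rows of the matrix on chosen
subspaces $\cC$ and $\cR$, and decompose only the residual. This is SSA with
projection, which Golyandina and Shlemov \cite{GS} introduced as an extension of
SSA with centering \cite[Section 1.7.1]{GNZ}.

The projection step can extract a component exactly only if it leaves the
trajectory matrix of that component unchanged. We call such series
\emph{preserved}. The main theorem of \cite{GS} finds them when $\cC$ and $\cR$
are trajectory spaces of series governed by linear recurrence relations (LRRs).
If the characteristic polynomials are $a$ and $b$, then the preserved series are
the solutions of the LRR with polynomial $ab$.

The algorithm, however, accepts any subspaces, and subspaces taken from a
supporting series, as proposed in \cite{GS}, need not be trajectory spaces. New
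effects then appear. Projection on the span of the sequences $1$ and $n^2$
preserves $n^3$ but not $n^2$. For some subspaces, each preserved series obeys a
short LRR while no short LRR governs all of them.

\smallskip
Our main result, Theorem~\ref{th:main}, treats arbitrary subspaces, of dimensions
$p$ and $q$. Let $a$ and $b$ now correspond to the largest trajectory spaces
contained in $\cC$ and $\cR$, and let $p_1$ and $q_1$ be the codimensions of these
spaces in $\cC$ and $\cR$. Suppose that both sizes of the trajectory matrix are at
least $p+q+2$. Then the solutions of the LRR $ab$ have codimension at most
$\min(p_1,q_1)$ among the preserved series. Moreover, we find the exact threshold
for this codimension above which all preserved series obey a single LRR $abg$ of
order at most $p+q$. The setting of \cite{GS} is $p_1=q_1=0$.

\smallskip
By duality, the problem concerns the product $AB$ of two spaces of polynomials,
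and the closest earlier work is written in that language. For spaces spanned by
monomials it is a problem on sums of sets of integers. There the dimension bound
belongs to the $3k-4$ theory of Freiman and of Lev and Smeliansky \cite{LS}. A
common LRR corresponds to a long interval in the sumset, which was found by
Freiman \cite{Fr} for equal summands and by Bardaji and Grynkiewicz \cite{BG} for
different ones. For general subspaces, Bachoc, Serra and Z\'emor \cite{BSZ}
described products of the least possible dimension. Couvreur and Z\'emor \cite{CZ}
proved the $3k-4$ theorem for squares $A^2$ in function fields, as conjectured in
\cite{BCZ}. Recently Tan{\i}sal{\i} and Wessel \cite{TW} obtained a counterpart of
Freiman's long interval theorem for such squares.

The results on squares allow function fields other than the rational one, which we
do not consider. In SSA a square means $L=K$ and $\cC=\cR$, and we claim no
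novelty for this case of Theorem~\ref{th:main}. What is added here is the
treatment of two unrelated subspaces, with a threshold that is exact for all
admissible dimensions and window lengths. We also prove a sharp result for linear
spaces of series that need not come from any product (Theorem~\ref{th:linear}).
Both proofs follow the motion of the characteristic roots as a series varies in a
linear space.

\smallskip
Section~\ref{sec:info} collects notation and classical facts.
Section~\ref{sec:main} contains the theorems and their proofs.
Section~\ref{sec:ex} gives examples, including those that prove sharpness, and
Section~\ref{sec:concl} concludes.

\section{Necessary information}
\label{sec:info}

\subsection{Double projection}

Let $\F$ be $\R$ or $\CC$. Take a series $x=(x_0,\dots,x_{N-1})\in\F^N$, a window
length $L$, and $K=N-L+1$. The \emph{trajectory matrix} of $x$ is the $L\times K$
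matrix $\bX=(x_{i+j})$, with indices starting at zero.

Fix subspaces $\cC\subset\F^L$ and $\cR\subset\F^K$ of dimensions $p<L$ and $q<K$.
Let $\Pc$ project each column of a matrix orthogonally on $\cC$, and let $\Pw$
project each row on $\cR$. The double projection of \cite{GS} is
$\Pb=\Pc+\Pw-\Pc\Pw$. The space of preserved series is
\[
 \cS(\cC,\cR)=\{x\in\F^N:\ \Pb(\bX)=\bX\}.
\]
A series is preserved exactly when $\bX$ is the sum of a matrix with columns in
$\cC$ and a matrix with rows in $\cR$. In this case $\rank\bX\le p+q$.

Below, $\langle x,f\rangle=\sum_k x_kf_k$ without conjugation, and $\perp$ refers
to this bilinear form. Put $A=\cC^\perp$ and $B=\cR^\perp$. Then $x$ is preserved
if and only if $f^{\mathrm T}\bX h=0$ for all $f\in A$ and $h\in B$.

\subsection{Series of finite rank and linear recurrence relations}
\label{sec:lrr}

Identify $\F^{d+1}$ with the space $\cP_d$ of polynomials
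$f(z)=\sum_{k=0}^d f_kz^k$. We regard its elements as binary forms of degree $d$.
Thus a polynomial whose actual degree is $d-k$ has the root $\infty$ with
multiplicity $k$. Degrees, divisibility and common roots are understood in this
sense. The product of two spaces of polynomials is the span of the products of
their elements. Since $f^{\mathrm T}\bX h=\langle x,fh\rangle$, we have
\begin{equation}
\label{eq:dual}
 \cS(\cC,\cR)=(AB)^\perp,\qquad A\subset\cP_{L-1},\quad B\subset\cP_{K-1}.
\end{equation}

For $g\in\cP_d$ with $d<N$, let $g\circ x$ be the series of length $N-d$ with terms
$\sum_k g_kx_{n+k}$. Equivalently, $\langle g\circ x,f\rangle=\langle x,gf\rangle$.
For $g\ne0$ the map $x\mapsto g\circ x$ is onto, and its kernel
\[
 Z_N(g)=(g\,\cP_{N-1-d})^\perp
\]
has dimension $d$. The series in $Z_N(g)$ are \emph{governed by the LRR $g$ of
order $d$}; the roots $0$ and $\infty$ are allowed. We have
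$Z_N(f)\subset Z_N(g)$ if and only if $f$ divides $g$. A set of series has a
\emph{common LRR} $g$ if it lies in $Z_N(g)$.

Spaces of the form $Z_L(a)$ will be called \emph{trajectory spaces}. In this
notation, \cite[Theorem 1]{GS} reads
\begin{equation}
\label{eq:GS}
 \cS\bigl(Z_L(a),Z_K(b)\bigr)=Z_N(ab).
\end{equation}

We use four standard facts.

\smallskip\noindent
\textbf{(F1) Sylvester's theorem} (see \cite{HR} or \cite[Section 1.3]{IK}).
Let the \emph{rank} $r$ of $x$ be the least order of an LRR governing $x$. Then
$\rank\bX=\min(L,K,r)$ for every $L$. Consequently, if $2r\le N$, the LRR $g_x$ of
order $r$ is unique up to a factor, and
\[
 \{h\in\cP_d:\ h\circ x=0\}=g_x\cP_{d-r}\qquad\text{for } r\le d\le N-r.
\]

\noindent
\textbf{(F2) Change of variables.} An invertible linear substitution in binary
forms respects products. Let it act on series by the inverse transposed map. Then
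ranks and relation \eqref{eq:dual} are unchanged, while roots undergo a
fractional linear map. So any finite set of roots can be moved away from $\infty$.

\smallskip\noindent
\textbf{(F3) Solutions of an LRR.} Let $\F=\CC$. Define the series
$\delta_\mu^{(k)}$ by $\langle\delta_\mu^{(k)},f\rangle=f^{(k)}(\mu)$; its length
will be clear from the context. Thus $\delta_\mu=\delta_\mu^{(0)}=(\mu^n)_n$, and
$\delta_\mu^{(k)}$ is its $k$th derivative in $\mu$. If
$g=\prod_i(z-\mu_i)^{m_i}$ has degree less than $N$ and the $\mu_i$ are distinct,
then the series $\delta_{\mu_i}^{(k)}$ with $k<m_i$ form a basis of $Z_N(g)$. By
the Leibniz rule, $x\mapsto h\circ x$ is triangular in these bases, with diagonal
entries $h(\mu_i)$. Hence, if $h\in\cP_{K-1}$ is coprime to $g$ and $\deg g<L$,
this map is a bijection of $Z_N(g)$ onto $Z_L(g)$.

\smallskip\noindent
\textbf{(F4) Complexification.} Passing from real spaces to their complex spans
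does not change dimensions, greatest common divisors, or the largest rank in a
space. A common LRR of given order is a nonzero solution of a real homogeneous
linear system, so it can be chosen real if it exists over $\CC$. It is therefore
enough to prove Theorems~\ref{th:linear} and~\ref{th:main} over $\CC$.

\subsection{Products without zero divisors}

The following classical lemma is due to H.~Hopf.

\begin{lemma}
\label{lem:hopf}
Let $E_1,E_2$ be nonzero finite-dimensional complex spaces. Suppose that a
bilinear map on $E_1\times E_2$ takes every pair of nonzero vectors to a nonzero
vector. Then the span $H$ of its values satisfies
$\dim H\ge\dim E_1+\dim E_2-1$.
\end{lemma}

\begin{proof}
The kernel of $E_1\otimes E_2\to H$ has codimension $\dim H$. Its projectivization
misses the projective variety of rank-one tensors, whose dimension is
$\dim E_1+\dim E_2-2$. So the codimension exceeds this number.
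\end{proof}

\section{SSA with projection on arbitrary subspaces}
\label{sec:main}

We first split off the part of the problem that is covered by \eqref{eq:GS}. Let
$a$ and $b$ be the greatest common divisors of the elements of $A$ and of $B$. The
inclusion $Z_L(f)\subset\cC$ means that $f$ divides every element of $A$. Hence
$Z_L(a)$ is the largest trajectory space in $\cC$, and likewise $Z_K(b)$ is the
largest one in $\cR$. Put
\[
 p_1=p-\deg a,\qquad q_1=q-\deg b,\qquad e=\dim\cS(\cC,\cR)-\deg a-\deg b.
\]
We call $e$ the \emph{excess}. Write $A=aA_1$ and $B=bB_1$. The spaces
$A_1\subset\cP_{L-1-\deg a}$ and $B_1\subset\cP_{K-1-\deg b}$ have codimensions
$p_1$ and $q_1$, and neither has a common root.

\begin{lemma}
\label{lem:reduce}
Let $\cS=\cS(\cC,\cR)$ and $\cS_1=(A_1B_1)^\perp$. Then $Z_N(ab)\subset\cS$ and
$\dim\cS_1=e$. The common LRRs of $\cS$ are exactly the products $abg$, where $g$
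is a common LRR of $\cS_1$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, $\cS$ is the preimage of $\cS_1$ under the surjection
$x\mapsto(ab)\circ x$, whose kernel is $Z_N(ab)$. This gives the first two claims.
A common LRR of $\cS$ governs $Z_N(ab)$, so it has the form $abg$. Finally,
$(abg)\circ\cS=g\circ\cS_1$.
\end{proof}

If $p_1=q_1=0$, then $\cS_1=0$ and we recover \eqref{eq:GS}. The task is to
understand $\cS_1$ in general.

\subsection{Linear spaces of series of bounded rank}

If a linear space of series has no common LRR of the expected order, then some
characteristic roots move when the series varies. The next lemma shows that
linearity severely restricts their velocities, which form the space $V$ below.
Differentiating a decomposition into exponentials is the idea behind Terracini's
lemma and the second fundamental form; see \cite{GH}. The splitting of a space by
its algebra of multipliers is borrowed from the theory of products of codes
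\cite{MZ}.

For vectors $v=(v_i)$ indexed by roots $\mu_i$, products are taken coordinatewise,
and $v\phi=(v_i\phi(\mu_i))$ for a polynomial $\phi$. As before, a product of
spaces is the span of the products.

\begin{lemma}
\label{lem:roots}
Let $\cS\subset\CC^N$ be a linear space in which the largest rank is $r$, where
$2r<N$. Suppose that $\cS$ has no common LRR of order $r$. After a change of
variables, there exist
\begin{itemize}
\item a series $x\in\cS$ of rank $r$, with $g=g_x=\prod_i(z-\mu_i)^{m_i}$ and
distinct finite $\mu_i$;
\item a nonempty set $\Gamma=\Gamma_1\sqcup\dots\sqcup\Gamma_s$ of indices of these
roots;
\item a space $V=V_1\oplus\dots\oplus V_s\subset\CC^\Gamma$, with
$0\ne V_j\subset\CC^{\Gamma_j}$,
\end{itemize}
such that the following holds for $f=\prod_{i\in\Gamma}(z-\mu_i)$,
$W=\cS\cap Z_N(g)$ and $\tau=N-1-r-|\Gamma|\ge0$.
\begin{enumerate}
\item[(a)] There are a linear surjection $v:\cS\to V$ with kernel $W$ and numbers
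$\theta_i\ne0$ such that
$g\circ y=\sum_{i\in\Gamma}\theta_iv_i(y)\,\delta_{\mu_i}$ for all $y\in\cS$.
\item[(b)] For every $j$ and every nonzero space $\Phi$ of polynomials of degree at
most $\tau$,
\[
 \dim V_j+\dim\Phi-1\ \le\ \dim(V_j\Phi)\ \le\ |\Gamma_j|-\dim V_j.
\]
\item[(c)] $\dim W\le s+r-|\Gamma|$.
\item[(d)] $\dim\bigl(\cS\cap Z_N(f)\bigr)\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use two elementary facts. A holomorphic matrix function on a ball
has constant rank on some smaller ball. Where its rank is constant, its kernel
locally has a holomorphic basis.

\smallskip
\emph{Step 1: local expansion.}
The series of rank $r$ form an open subset of $\cS$. Choose among them $x^0$ for
which $g_{x^0}$ has the largest number of distinct roots, and make these roots
finite by (F2). Near $x^0$ the $(N-r)\times(r+1)$ trajectory matrix has rank $r$.
So the monic generator $g_x$ of its kernel is holomorphic in $x$.

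Surround the roots of $g_{x^0}$, of multiplicities $m_i$, by disjoint discs. For
$x$ near $x^0$, the $i$th disc contains $m_i$ roots of $g_x$, counted with
multiplicity. By the choice of $x^0$ they coincide. Their common value $\mu_i(x)$
is holomorphic, being a constant multiple of the integral of $zg_x'(z)/g_x(z)$
over the boundary of the disc. By (F3), on a ball $\cU\subset\cS$ we have
\begin{equation}
\label{eq:expand}
 x=\sum_i\sum_{k<m_i}c_{ik}(x)\,\delta^{(k)}_{\mu_i(x)}
\end{equation}
with holomorphic coefficients. The coefficients $c_i=c_{i,m_i-1}$ vanish nowhere,
since the rank is $r$.

Let $\Gamma$ be the set of $i$ for which $\mu_i$ is not constant. It is nonempty,
because otherwise $\cU$, and hence $\cS$, would lie in $Z_N(g_{x^0})$. Replace
$\cU$ by a smaller ball on which, for each $J\subset\Gamma$, the differentials
$(d\mu_i)_{i\in J}$ have constant rank $\rho_J$. In particular, $d\mu_i$ vanishes
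nowhere for $i\in\Gamma$. Write $\partial_y$ for the derivative in the direction
$y\in\cS$. At a point $x\in\cU$ put
\[
 v_i(y)=\partial_y\mu_i(x)\quad(i\in\Gamma),\qquad V=v(\cS).
\]
The objects $g,f,V,W$ depend on $x$. We prove (a)--(c) at every point of $\cU$,
and (d) at some point.

The vectors $\omega\in\CC^\Gamma$ with $\omega V\subset V$ form a subalgebra with
unit. Such a subalgebra consists of all vectors that are constant on the blocks of
a partition $\Gamma_1,\dots,\Gamma_s$. It contains the indicator of $J$ exactly
when $\rho_J+\rho_{\Gamma\setminus J}=\rho_\Gamma$, so the partition does not
depend on $x$. Multiplying by the indicators of the blocks gives
$V=\bigoplus_jV_j$. No coordinate vanishes identically on $V$. Hence $V$ contains
a vector $v^*$ with all coordinates nonzero, and every $V_j$ is nonzero.

\smallskip
\emph{Step 2: proof of (a).}
Differentiation of \eqref{eq:expand} gives
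\begin{equation}
\label{eq:first}
 y\equiv\sum_{i\in\Gamma}c_i\,v_i(y)\,\delta_{\mu_i}^{(m_i)}\pmod{Z_N(g)}.
\end{equation}
Since $g\circ\delta_{\mu_i}^{(m_i)}=g^{(m_i)}(\mu_i)\delta_{\mu_i}$, the formula
in (a) holds with $\theta_i=c_ig^{(m_i)}(\mu_i)$. The series $\delta_{\mu_i}$ in
that formula have length $N-r>|\Gamma|$, so they are independent. Thus $\ker v=W$.

\smallskip
\emph{Step 3: proof of (b).}
The left side of \eqref{eq:expand} is linear in $x$. Differentiating twice, in
directions $y,y'\in\cS$, we obtain
\[
 \sum_{i\in\Gamma}c_i\,v_i(y)v_i(y')\,\delta_{\mu_i}^{(m_i+1)}\in Z_N(gf).
\]
Pair this series with $gf\phi$, where $\phi\in\cP_\tau$. For $i\in\Gamma$ the
polynomial $gf$ has a zero of order exactly $m_i+1$ at $\mu_i$. So the numbers
$\lambda_i=c_i\,(gf)^{(m_i+1)}(\mu_i)$ are nonzero, and
\begin{equation}
\label{eq:second}
 \sum_{i\in\Gamma}\lambda_i\,v_iv_i'\,\phi(\mu_i)=0
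 \qquad(v,v'\in V,\ \phi\in\cP_\tau).
\end{equation}
Thus $V_j\Phi$ is orthogonal to $V_j$ for a nondegenerate bilinear form on
$\CC^{\Gamma_j}$. This gives the upper bound in (b).

Every nonzero $v\in V$ has at least $\tau+2$ nonzero coordinates. Otherwise we
could take $v'=v^*$ and choose $\phi$ vanishing at all but one of the corresponding
roots, which would leave exactly one nonzero term in \eqref{eq:second}. A nonzero
$\phi\in\Phi$ has at most $\tau$ roots, so $v\phi\ne0$. Lemma~\ref{lem:hopf} now
gives the lower bound.

\smallskip
\emph{Step 4: proof of (c).}
For $w\in W$ and $i\in\Gamma$, let $\ell_i(w)$ be the coefficient of
$\delta_{\mu_i}^{(m_i-1)}$ in the expansion of $w$. We claim that
\begin{equation}
\label{eq:block}
 \ell_i(w)/c_i\quad\text{is constant on each block }\Gamma_j.
\end{equation}
The kernel $W$ of $v$ has constant dimension on $\cU$. So, near the given point,
$w$ extends to a holomorphic function $w(x)\in\cS\cap Z_N(g_x)$. For $y\in\cS$,
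its derivative $y'=\partial_yw$ at the given point belongs to $\cS$.
Differentiating the expansion of $w(x)$, we find
\[
 y'\equiv\sum_{i\in\Gamma}\ell_i(w)\,v_i(y)\,\delta_{\mu_i}^{(m_i)}\pmod{Z_N(g)}.
\]
Comparison with \eqref{eq:first} for $y'$ gives $\ell_i(w)v_i(y)=c_iv_i(y')$.
Hence multiplication by the vector $(\ell_i(w)/c_i)$ maps $V$ into $V$, which
proves \eqref{eq:block}.

It follows that the map $w\mapsto(\ell_i(w))_{i\in\Gamma}$ has rank at most $s$.
Its kernel lies in $Z_N(g/f)$, which has dimension $r-|\Gamma|$. This proves (c).

\smallskip
\emph{Step 5: proof of (d).}
Suppose that (d) fails at every point of $\cU$. Choose one index $i_j$ in each
block $\Gamma_j$. For every $x$, the linear conditions
\[
 \sum_{i\in\Gamma}\alpha_i\delta_{\mu_i(x)}\in\cS,\qquad
 \alpha_{i_1}=\dots=\alpha_{i_s}=0
\]
then have a nonzero solution. On a smaller ball they have a nonzero holomorphic
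solution $\alpha(x)$. Put $w(x)=\sum_i\alpha_i(x)\delta_{\mu_i(x)}$.

Take a block for which $J=\{i\in\Gamma_j:\alpha_i\not\equiv0\}$ is nonempty. Let
$t\in J$ have the least multiplicity $m=m_t$ among the indices in $J$. The space
$V_j$ contains a vector whose $t$th coordinate is nonzero, and
$\rho_{\Gamma\setminus\Gamma_j}$ is constant. Hence, on a still smaller ball,
there is a holomorphic vector field $\xi$ with values in $\cS$ such that
\[
 \partial_\xi\mu_i\equiv0\quad(i\in\Gamma\setminus\Gamma_j),\qquad
 \partial_\xi\mu_t\not\equiv0.
\]
The function $\widetilde w=\partial_\xi^{\,m-1}w$ takes values in $\cS$. It is a
combination of the series $\delta_{\mu_i}$ with $i\in\Gamma\setminus\Gamma_j$, and
of the series $\delta^{(k)}_{\mu_i}$ with $i\in J$ and $k\le m-1\le m_i-1$. So
$\widetilde w(x)\in\cS\cap Z_N(g_x)$. Now
\[
 \ell_t(\widetilde w)=\alpha_t\,(\partial_\xi\mu_t)^{m-1}\not\equiv0,
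 \qquad \ell_{i_j}(\widetilde w)\equiv0,
\]
the latter because $i_j\notin J$. As $t$ and $i_j$ lie in the same block, this
contradicts \eqref{eq:block}.
\end{proof}

The first consequence does not involve projections.

\begin{theorem}
\label{th:linear}
Let $\cS\subset\F^N$ be a linear space of series in which the largest rank is $r$,
and let $N\ge2r+3$. If
\[
 N+2\dim\cS\ge3r+4,
\]
then $\cS$ has a common LRR of order $r$.
\end{theorem}

\begin{proof}
Suppose that it has none, and apply Lemma~\ref{lem:roots}. Put $\rho=\dim V$ and
$k=r-|\Gamma|$, so that $\tau=N-1-2r+k\ge2$. Part (b) with $\Phi=\cP_\tau$ gives
$2\dim V_j+\tau\le|\Gamma_j|$. Summing over $j$, we get $2\rho+s\tau\le r-k$. By
(a) and (c), $\dim\cS\le\rho+s+k$. Therefore
\[
 2\dim\cS\le r+k-s(\tau-2)\le r+k-(\tau-2)=3r+3-N,
\]
contrary to the assumption.
\end{proof}

Geometrically, this is a criterion for a linear subspace of a secant variety of
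the rational normal curve to lie in a single secant plane. Both inequalities in
the theorem are sharp (Section~\ref{sec:sharp}).

\subsection{Class of preserved time series}

We return to the subspaces $\cC$ and $\cR$, and assume that
\begin{equation}
\label{eq:window}
 L\ge p+q_1+2,\qquad K\ge q+p_1+2.
\end{equation}
This holds for all subspaces once $L,K\ge p+q+2$. Define the threshold
\[
 e^*=\min\bigl(2p_1+q+2-K,\ \ 2q_1+p+2-L\bigr).
\]

\begin{theorem}
\label{th:main}
Let $\cC\subset\F^L$ and $\cR\subset\F^K$ be any subspaces satisfying
\eqref{eq:window}, and let $Z_L(a)$ and $Z_K(b)$ be the largest trajectory spaces
contained in them.
\begin{enumerate}
\item[(i)] The space $\cS(\cC,\cR)$ contains $Z_N(ab)$ as a subspace of codimension
$e\le\min(p_1,q_1)$.
\item[(ii)] If $e\le1$ or $e>e^*$, then there is a nonzero $g$ of degree at most
$p_1+q_1$ such that
\[
 Z_N(ab)\subset\cS(\cC,\cR)\subset Z_N(abg).
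\]
Thus all preserved series obey one LRR of order at most $p+q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Passing from $A,B$ to $A_1,B_1$ leaves $p_1$, $q_1$, $L-p$ and $K-q$ unchanged.
Hence it affects neither \eqref{eq:window} nor $e^*$. By Lemma~\ref{lem:reduce}
and (F4), we may assume that $a=b=1$ and $\F=\CC$. Now $p_1=p$, $q_1=q$,
$L,K\ge p+q+2$, and $\cS=(AB)^\perp$ has dimension $e$. We may assume $e\ge1$.

Let $r$ be the largest rank in $\cS$. Preserved matrices have rank at most
$p+q<\min(L,K)$, so $r\le p+q$ by (F1). In particular $2r<N$. By \eqref{eq:dual},
\begin{equation}
\label{eq:intoC}
 h\circ y\in\cC\qquad(h\in B,\ y\in\cS).
\end{equation}

\emph{Case 1: $\cS$ has a common LRR $g$ of order $r$.}
Then the conclusion of (ii) holds. Since $B$ has no common root, it contains an
$h$ coprime to $g$. By (F3) and \eqref{eq:intoC}, the map $y\mapsto h\circ y$
embeds $\cS$ in $\cC$. So $e\le p$, and by symmetry $e\le q$.

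\smallskip
\emph{Case 2: $\cS$ has no common LRR of order $r$.}
Then $e\ge2$. We show that $e\le e^*$. This excludes Case 2 under the hypothesis
of (ii). It also gives (i), because $e^*\le\min(p,q)$ when $L,K\ge p+q+2$.

Apply Lemma~\ref{lem:roots}, making its change of variables in $A$ and $B$ as
well, and keep the notation $\cC=A^\perp$. Put $\rho=\dim V$. We construct two
subspaces of $\cC$ with a small intersection.

The map $h\mapsto h\circ x$ sends $B$ to $\cC$. So its kernel has dimension
\[
 \kappa\ge K-q-p\ge2.
\]
Since $r\le K-1\le N-r$, (F1) shows that this kernel is $g\Phi$, where
$\Phi\subset\cP_{K-1-r}$ and $\dim\Phi=\kappa$. By Lemma~\ref{lem:roots}(a) and
\eqref{eq:intoC},
\[
 (g\phi)\circ y=\sum_{i\in\Gamma}\theta_i\,v_i(y)\,\phi(\mu_i)\,\delta_{\mu_i}
 \in\cC\cap Z_L(f)\qquad(\phi\in\Phi,\ y\in\cS).
\]
Let $U_1$ be the span of these vectors. As $|\Gamma|\le r<L$, the series
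$\delta_{\mu_i}$ of length $L$ are independent, and $K-1-r\le\tau$. Hence
Lemma~\ref{lem:roots}(b) gives
\[
 \dim U_1=\sum_{j=1}^s\dim(V_j\Phi)\ge\rho+s(\kappa-1).
\]

Next choose $h\in B$ coprime to $g$, and put $U_2=h\circ W\subset\cC$. By (F3),
$h$ maps $Z_N(g)$ bijectively onto $Z_L(g)$, and it maps $Z_N(f)$ onto $Z_L(f)$.
Therefore
\[
 \dim U_2=e-\rho,\qquad
 U_1\cap U_2\subset Z_L(f)\cap U_2=h\circ\bigl(\cS\cap Z_N(f)\bigr).
\]
By Lemma~\ref{lem:roots}(d), the intersection has dimension at most $s$. Thus
\[
 p\ge\dim(U_1+U_2)\ge e+s(\kappa-2)\ge e+\kappa-2\ge e+K-p-q-2,
\]
that is, $e\le2p+q+2-K$. Interchanging rows and columns gives $e\le2q+p+2-L$.
Hence $e\le e^*$.
\end{proof}

Both bounds, $\min(p_1,q_1)$ and $e^*$, are exact for all admissible parameters.
This is proved by explicit examples in Proposition~\ref{prop:sharp}.

\begin{corollary}
\label{cor:converse}
Assume \eqref{eq:window}. Then $\dim\cS(\cC,\cR)\le p+q-\max(p_1,q_1)$. In
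particular, the dimension equals $p+q$ if and only if both subspaces are
trajectory spaces. If at least one of them is a trajectory space, then
$\cS(\cC,\cR)=Z_N(ab)$.
\end{corollary}

\begin{proof}
The dimension equals $p+q-p_1-q_1+e$. Apply Theorem~\ref{th:main}(i).
\end{proof}

The case of dimension $p+q$ is an instance of the linear Vosper theorem
\cite{BSZ}.

\begin{corollary}
\label{cor:windows}
Let $L,K\ge p+q+2$. The preserved series have a common LRR of order at most $p+q$
for every pair of subspaces of dimensions $p$ and $q$ if and only if
\[
 K>2p+q\quad\text{or}\quad L>p+2q.
\]
\end{corollary}

\begin{proof}
Either inequality gives $e^*\le1$, so Theorem~\ref{th:main}(ii) applies whatever
the excess. If both fail, then $e^*\ge2$ for $p_1=p$ and $q_1=q$, and
Proposition~\ref{prop:sharp}(b) supplies a counterexample.
\end{proof}

\subsection{Arbitrary window lengths}

Condition \eqref{eq:window} can be dropped if the space of preserved series is
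nearly as large as possible. Let $k_A=\dim A=L-p$, $k_B=\dim B=K-q$, and
$\gamma=p+q-\dim\cS(\cC,\cR)$. By \eqref{eq:dual},
\[
 \dim AB=k_A+k_B-1+\gamma,
\]
and $\gamma\ge0$ by Lemma~\ref{lem:hopf}. For coprime forms $u,v$ of the same
positive degree, let $\cP_m(u,v)$ be the span of $u^iv^{m-i}$, $0\le i\le m$. The
next theorem is the $3k-4$ theorem for two spaces of polynomials, including its
statement on a long progression.

\begin{theorem}
\label{th:freiman}
Let $\F=\CC$ and $\gamma\le\min(k_A,k_B)-3$. Then there are coprime forms $u,v$ of
the same positive degree and integers $m,n$ such that
\[
 A\subset a\,\cP_m(u,v),\qquad B\subset b\,\cP_n(u,v),
\]
both with codimension at most $\gamma$. Moreover, for some nonzero form $g$ of
degree $m+n+2-k_A-k_B$,
\[
 ab\,g(u,v)\,\cP_{k_A+k_B-2}(u,v)\subset AB.
\]
\end{theorem}

Equivalently, the transformed series
$(\langle x,ab\,u^kv^{m+n-k}\rangle)_{0\le k\le m+n}$, with $x$ preserved, have the
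common LRR $g$. For $u/v=z^d$ the transformation is filtering followed by
decimation.

\begin{proof}
By L\"uroth's theorem, the ratios of elements of $A_1$ and the ratios of elements
of $B_1$ together generate a field $\CC(u/v)$, with $u,v$ as in the statement. A
basis of $A_1$ is then proportional to a tuple $(F_i(u,v))$, where the $F_i$ are
forms of one degree $m$ without a common root. Neither tuple has a common root, so
the factor of proportionality is constant. The same applies to $B_1$, with a
degree $n$. Substitution of $u,v$ is injective and respects products. We may
therefore assume that $a=b=1$, $u/v=z$, $L=m+1$ and $K=n+1$, and by symmetry that
$m\ge n$.

First we show that the field $E$ generated by the ratios of elements of $A$ alone
is $\CC(z)$. Fix nonzero $f\in A$ and $h\in B$, and put $B_0=B\cap Eh$. If
$B_0=B$, the claim holds. Otherwise, $AB_0\subset Efh$, and multiplication
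$A\times(B/B_0)\to\CC(z)/Efh$ has no zero divisors. Applying Lemma~\ref{lem:hopf}
to this map and to $AB_0$ gives $\dim AB\ge2k_A+k_B-2$. Then $\gamma\ge k_A-1$, a
contradiction.

Next we bound $m$ by Castelnuovo's hyperplane section argument, which plays the
role of reduction modulo the diameter in \cite{LS}; compare \cite{CZ}. By the
previous paragraph, $A$ maps the projective line birationally onto a nondegenerate
curve of degree $m$ in $\mathbb P^{k_A-1}$, where $k_A\ge3$. The general position
theorem \cite[Chapter III, \S1]{ACGH} says that a general hyperplane meets such a
curve in $m$ distinct points, any $k_A-1$ of which are linearly independent. Thus
some $f\in A$ has $m$ distinct roots, and elements of $A$ take arbitrary values at
any $k_A-1$ of them.

Since $n\le m$, the elements of $B$ vanishing at all these roots form a space of
dimension at most one. So there is a set $I$ of $k_B-1$ roots at which elements of
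$B$ take arbitrary values. Let $J$ consist of $\min(k_A-2,\,m-k_B+1)$ further
roots. For $i\in I$, multiply an element of $A$ vanishing on $J$ by an element of
$B$ vanishing on $I\setminus\{i\}$, both nonzero at $i$. For $j\in J$, multiply an
element of $A$ vanishing on $J\setminus\{j\}$ by an element of $B$, both nonzero
at $j$. The restrictions of these products to $I\cup J$ are independent, while
$fB$ restricts to zero. Hence
\[
 k_A+k_B-1+\gamma\ge k_B+\min(k_A+k_B-3,\ m).
\]
As $\gamma\le k_B-3$, the minimum must be $m$, and $p=m+1-k_A\le\gamma$.

Now $L\ge K=k_B+q\ge p+q+3$, so Theorem~\ref{th:main} applies, with
$e=p+q-\gamma$. Part (i) gives $q\le\gamma$. Also
\[
 e^*\le2q+p+2-L\le p+q+2-k_B<e.
\]
Part (ii) gives a common LRR, which we multiply by a form if necessary to obtain
one, $g$, of order exactly $p+q$. By \eqref{eq:dual},
$g\cP_{N-1-p-q}\subset AB$, and $N-1-p-q=k_A+k_B-2$.
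\end{proof}

\subsection{Separability}

As in \cite{GS}, a component $x^{(1)}$ of $x=x^{(1)}+x^{(2)}$ is separated by the
projection step if $\Pb(\bX)=\bX^{(1)}$. Since $\Pb$ is idempotent, such a
component is preserved. So, under the hypotheses of Theorem~\ref{th:main}(ii),
every exactly separated component obeys the LRR $abg$, whatever the residual
$x^{(2)}$. This LRR depends only on $\cC$ and $\cR$. If it has no root at
$\infty$, it can be solved for its last term, and one forecasting formula then
continues all these components.

\subsection{Algorithm}

The preserved series and their shortest common LRR can be found before any data
are observed.

\smallskip\noindent
\textit{Input:} bases of $\cC$ and $\cR$.\\
\textit{Output:} a basis of $\cS(\cC,\cR)$ and a common LRR of least order.
\begin{enumerate}
\item Compute bases $(f_i)$ of $\cC^\perp$ and $(h_j)$ of $\cR^\perp$.
\item Find a basis of the solutions of the system $\langle x,f_ih_j\rangle=0$.
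\item For $d=0,1,\dots$, stack the $(N-d)\times(d+1)$ trajectory matrices of the
basis series. Stop when the stacked matrix has a nonzero null vector, and return
this vector.
\end{enumerate}
Under the hypotheses of Theorem~\ref{th:main}(ii), the loop stops at some
$d\le p+q$.

\section{Examples}
\label{sec:ex}

\subsection{Polynomial trends and sine waves}

\emph{Even powers.}
Let $L,K\ge2k+3$, and let both subspaces be spanned by the sequences
$1,n^2,\dots,n^{2k}$ of the appropriate length. They consist of polynomials and
contain $1$ but not $n$. So $a=b=z-1$ and $p_1=q_1=k$, and \eqref{eq:window}
holds. For odd $d\le2k+1$, every monomial of $(i+j)^d$ contains an even power, at
most $2k$, of $i$ or of $j$. Hence $1,n,n^3,\dots,n^{2k+1}$ are preserved. By
Theorem~\ref{th:main}(i), these $k+2$ series span all preserved series.

\smallskip\noindent
\emph{A sine wave with known phase.}
Let $L,K\ge4$ and $0<\omega<\pi$. Let $\cC$ be spanned by
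$(\sin(\omega i+\varphi))_i$ and $\cR$ by $(\sin(\omega j+\psi))_j$. These vectors
have rank two, so $a=b=1$. The addition formula for the sine shows that
$x_n=\sin(\omega n+\varphi+\psi)$ is preserved. By Theorem~\ref{th:main}(i), only
its multiples are preserved. Both inclusions in part (ii) are strict here, and the
order $p+q=2$ cannot be lowered.

\subsection{Sharpness of the bounds}
\label{sec:sharp}

Below, $[m,n]$ denotes an interval of integers. Take sets $D_A\subset[0,L-1]$ and
$D_B\subset[0,K-1]$ that contain the endpoints of these intervals. Let $A$ and $B$
be spanned by the monomials with these exponents. Then $a=b=1$, and
$\cS(\cC,\cR)$ consists of the series vanishing on $D_A+D_B$. A common LRR $g$ of
order $d$ means that $g\cP_{N-1-d}\subset AB$. Since $AB$ is spanned by monomials,
we may replace $g$ by any of its monomials. Thus
\begin{equation}
\label{eq:interval}
\begin{gathered}
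 \text{a common LRR of order at most $d$ exists if and only if}\\
 \text{$D_A+D_B$ contains $N-d$ consecutive integers.}
\end{gathered}
\end{equation}
The sets in part (b) below are unions of two intervals, the standard extremal
examples for the $3k-4$ theorem; see \cite{BG}.

\begin{proposition}
\label{prop:sharp}
Let $L$, $K$, $0\le p_1\le p$ and $0\le q_1\le q$ satisfy \eqref{eq:window}.
\begin{enumerate}
\item[(a)] There are subspaces with these parameters and $e=\min(p_1,q_1)$.
\item[(b)] If $e^*\ge2$, there are subspaces with these parameters and $e=e^*$
whose preserved series have no common LRR of order at most $p+q$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:reduce} it suffices to treat $p_1=p$ and $q_1=q$, and then to
multiply $A$ and $B$ by forms of the required degrees. Put $d=p+q$, so that
$L,K\ge d+2$.

(a) Take $D_A=\{0\}\cup[p+1,L-1]$ and $D_B=\{0\}\cup[q+1,K-1]$. Their sum misses
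exactly the interval $[1,\min(p,q)]$.

(b) Here $p,q\ge e^*\ge2$. Take
\[
 D_A=[0,q-1]\cup[d,L-1],\qquad D_B=[0,p-1]\cup[d,K-1].
\]
These sets miss $p$ and $q$ points respectively. Since
$\max(K+q,L+p)-2=2d-e^*$,
\[
 D_A+D_B=[0,d-2]\cup[d,2d-e^*]\cup[2d,N-1].
\]
The sum misses exactly $e^*$ points. Its three intervals are separated by gaps,
and each has fewer than $N-d$ elements because $N\ge2d+3$. Apply
\eqref{eq:interval}.
\end{proof}

The same example shows that Theorem~\ref{th:linear} is exact. Let $e\ge2$,
$N\ge2r+3$ and $N+2e\le3r+3$. Take $p=p_1=e$, $q=q_1=r-e$, $K=r+2$ and $L=N-r-1$.
Then \eqref{eq:window} holds and $e^*=e$. The space in (b) has dimension $e$ and
no common LRR of order $r$. Its series have rank at most $r$, with equality for
the unit impulse at position $r-1$.

The remaining size conditions are needed too. Let $k\ge2$.
\begin{itemize}
\item Take $L=K=2k+1$ and $D_A=D_B=\{0,2,\dots,2k\}$. Then $p=q=k$ and
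$L=K=p+q+1$, while $e=2k>e^*=k+1$. The sumset has no two consecutive elements, so
both conclusions of Theorem~\ref{th:main} fail.
\item Take $N=6k+2$, and let $\cS$ consist of the series supported on the $2k$
indices congruent to $2$ modulo $3$. The subsequence on these indices obeys an LRR
$g$ of order $k$, so the series obeys $g(z^3)$. The impulse at position $3k-1$ has
rank $3k$. Thus $r=3k$, $N=2r+2$ and $N+2\dim\cS\ge3r+4$. Yet there is no common
LRR of order $r$, by the argument that proved \eqref{eq:interval}.
\end{itemize}

\begin{remark}
For sets of integers, Theorem~\ref{th:main}(ii) and \eqref{eq:interval} give the
following. Let $D_A$ and $D_B$ have diameters $m\ge n$, with
$m\le|D_A|+|D_B|-3$. If
\[
 |D_A+D_B|\le|D_A|+|D_B|-4+\max\bigl(|D_B|+m-n,\ |D_A|+n-m\bigr),
\]
then the sumset contains $|D_A|+|D_B|-1$ consecutive integers. In
\cite[Theorem 1.1]{BG} the right side is $|D_A|+2|D_B|-3-\delta$, where $\delta=1$
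if a translate of $D_A$ lies in $D_B$, and $\delta=0$ otherwise. For $m=n$ that
bound can exceed ours by one. For $m>n$ ours is larger by at least $m-n-1$.
\end{remark}

\section{Conclusion}
\label{sec:concl}

The theorem of Golyandina and Shlemov has been extended from trajectory spaces to
arbitrary projection subspaces. Under \eqref{eq:window}, the largest trajectory
spaces inside $\cC$ and $\cR$ account for all but at most $\min(p_1,q_1)$
dimensions of the space of preserved series. A single LRR of order at most $p+q$
governs this whole space unless the excess lies between $2$ and $e^*$. Neither
bound can be lowered. For a fixed number of projection vectors and a long enough
series with $L,K\ge p+q+2$, the exceptional range is empty.

Two questions remain. The first is to classify the subspaces with $e=e^*$ that
have no short common LRR. The second is to find the corresponding thresholds for
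multivariate and two-dimensional SSA, where a single characteristic polynomial is
no longer available.

\end{document}
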